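\documentclass[11pt]{amsart}
\usepackage{amssymb, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbf R}
\newcommand{\prob}{\mathbb P}
\newcommand{\qprob}{\mathbb Q}
\newcommand{\rprob}{\mathbb R}
\newcommand{\expec}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\U}{\mathbb U}
\newcommand{\PP}{\mathcal P}
\newcommand{\Sx}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\ent}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\iii}{i \in I}
\newcommand{\dfn}{\mathrel{\mathop:}=}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title[Conditions for uniqueness in risk-sharing games]{Conditions for uniqueness of equilibrium in risk-sharing games with many agents}
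\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nash equilibrium, risk sharing, heterogeneous beliefs, uniqueness, index theorem}

\begin{abstract}
In the risk-sharing game of Anthropelos and Kardaras, agents with exponential utility choose which beliefs to report. For any number of agents, any risk tolerances and any state space, we prove that the Nash equilibrium is unique under explicit bounds on the disagreement of beliefs. One sufficient condition is that the range of each agent's Arrow-Debreu security be at most $0.999$ times the total risk tolerance of the other agents. This becomes false if $0.999$ is replaced by any number greater than one. With no bound on beliefs, a market has a unique equilibrium once it is replicated sufficiently often, and we give an explicit threshold. In the opposite direction, with five or more agents \emph{every} profile of risk tolerances admits a non-empty open set of beliefs, on some finite state space, with at least three equilibria.
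\end{abstract}

\maketitle

\section*{Introduction}

An institution that shares risk with a few counterparties can move the terms of trade by misstating its views. Anthropelos and Kardaras \cite{AK} model this as a game among agents with constant absolute risk aversion. Each agent reports a probability measure, and securities and prices are then set by the Arrow-Debreu rules as though the reports were true. Their main theorem states that a Nash equilibrium always exists, and that it is unique when there are two agents. They left uniqueness for more agents open.

Sonntag \cite{Son} recently showed that the answer depends on the market. The equilibrium is unique for three agents. On finite state spaces it is also unique for four agents with equal risk tolerances, and for any number of agents if there are only two states. It can fail to be unique for certain risk tolerances once there are four agents, and for equal risk tolerances once there are five.

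These uniqueness theorems do not apply to a market with at least five agents and at least three states. Two questions therefore arise for such markets. Are there risk tolerances that guarantee uniqueness whatever the beliefs? If not, which beliefs guarantee it?

\subsection*{Main contributions}

The first question has a negative answer. With five or more agents, every profile of risk tolerances admits an open set of beliefs, on some finite state space, with at least three equilibria (Theorem \ref{thm:all}). A uniqueness theorem for five or more agents on general state spaces must therefore restrict beliefs.

Theorem \ref{thm:unique} is such a result. It holds for any number of agents, any risk tolerances and any state space, and it gives three explicit sufficient conditions. The first bounds the oscillation of the log-likelihood ratios between agents. For $N$ agents with equal risk tolerances the bound is $N + \log(7N) + 4$. The second bounds the range of the Arrow-Debreu securities. Neither of these two bounds can be multiplied by a constant greater than one, even for equal risk tolerances and four states (Theorem \ref{thm:sharp}). The third condition bounds the competitive gains from trade, and allows unbounded likelihood ratios.

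Although multiplicity is possible for every large number of agents, it cannot persist when a fixed market grows by replication. Theorem \ref{thm:replica} proves uniqueness beyond an explicit number of replicas, for arbitrary equivalent beliefs.

Finally, Theorem \ref{thm:sharp} shows that three states suffice for multiplicity under equal risk tolerances, provided the number of agents is large enough. This settles all but finitely many cases of a question left open in \cite{Son}.

\subsection*{Discussion}

We use the characterisation of equilibrium from \cite{AK}, and count equilibria through the sign of a Jacobian determinant. This is the index method of Dierker \cite{Die}. Its application to the present game is due to Sonntag \cite{Son}, as are the construction of beliefs from a prescribed equilibrium and the passage from a negative determinant to three equilibria. We reprove these tools in Proposition \ref{prop:index}, in coordinates that suit our purposes. It is also shown in \cite{Son} that, as disagreement is scaled up from zero on a finite state space, uniqueness cannot be lost before an equilibrium degenerates. Theorem \ref{thm:unique} says how much disagreement is safe.

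What is new is the way the determinant is signed. In \cite{Son} this is done for three agents with computer-assisted polynomial certificates, and for the counterexamples with exact rational witnesses. For uniqueness, we pass from the space of agents to the space of random variables. There the problem becomes the positivity of a sum of quadratic forms, one for each agent, and each form can be treated by completing a square. The argument is in the spirit of the monotonicity criterion of Mitjushin and Polterovich \cite{MP} for competitive demand. For multiplicity, we split the agents into two groups, and use convexity to show that unequal risk tolerances within a group can only help the construction. This leaves two inequalities in a single variable. No machine computation is used.

We do not determine which four-agent profiles guarantee uniqueness for all beliefs. Nor do we claim that the third condition of Theorem \ref{thm:unique}, or the replication threshold, is optimal.

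Section \ref{sec:game} recalls the model, Section \ref{sec:unique} contains the uniqueness results, and Section \ref{sec:multi} treats multiplicity. Proofs are given in Appendix \ref{sec:proofs}. Statements of \cite{AK} are numbered as in the arXiv version.

\section{The Risk-Sharing Game}\label{sec:game}

\subsection{Notation}

Fix a probability space $(\Omega, \mathcal F, \prob)$, and let $\PP$ be the set of probabilities equivalent to $\prob$. Relations between random variables hold almost surely. We write $\xi \sim \xi'$ if $\xi - \xi'$ is constant, and set
\[
\osc(\xi) \dfn \operatorname{ess\,sup} \xi - \operatorname{ess\,inf} \xi \in [0, \infty].
\]
Relative entropy is denoted by $\ent(\cdot \,|\, \cdot)$. The vector of ones is $\one$, and the coordinate vectors are $e_i$. When $\Omega$ is finite, every state has positive probability and $\PP$ carries its Euclidean topology.

\subsection{Agents and the competitive benchmark}

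There are $n + 1 \geq 2$ agents, indexed by $I = \{0, \ldots, n\}$. Agent $i$ has risk tolerance $\delta_i > 0$, beliefs $\prob_i \in \PP$, and utility
\[
\U_i(C) \dfn - \delta_i \log \expec_{\prob_i}[\exp(-C/\delta_i)].
\]
Random endowments may be absorbed into the beliefs; see \cite[\S 1.3]{AK}. Set
\[
\delta \dfn \sum_{\iii} \delta_i, \qquad \delta_{-i} \dfn \delta - \delta_i, \qquad \lambda_i \dfn \delta_i/\delta, \qquad \mu_i \dfn 1 - \lambda_i,
\]
and let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and the largest of the $\lambda_i$.

By \cite[Theorem 1.2]{AK}, the Arrow-Debreu valuation measure and securities are given by
\begin{equation}\label{eq:AD}
\log \frac{\ud \qprob^*}{\ud \prob} \sim \sum_{\iii} \lambda_i \log \frac{\ud \prob_i}{\ud \prob}, \qquad
C_i^* = \delta_i \log \frac{\ud \prob_i}{\ud \qprob^*} + \delta_i \ent(\qprob^* \,|\, \prob_i).
\end{equation}
The competitive gain from trade, $u^* \dfn \sum_i \U_i(C_i^*) = \sum_i \delta_i \ent(\qprob^* \,|\, \prob_i)$, is always finite. Moreover, $\sum_i \U_i(C_i) \leq u^*$ whenever $\sum_i C_i = 0$; see \cite[Remark 1.4]{AK}.

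\subsection{Nash equilibrium}

Each agent reports some $\rprob_i \in \PP$. A valuation measure $\qprob$ and securities $(C_i)_{\iii}$ are computed from \eqref{eq:AD}, with the reports in place of the true beliefs, and agent $i$ receives the payoff $\U_i(C_i)$. The pair $(\qprob, (C_i)_{\iii})$ determines the reports. It is a \emph{Nash equilibrium} if no agent can gain by a unilateral change of report. We take the following characterisation from \cite[Theorem 3.2]{AK}.

\begin{thm}[Anthropelos and Kardaras]\label{thm:AK}
A pair $(\qprob, (C_i)_{\iii})$ with $\qprob \in \PP$ is a Nash equilibrium if and only if $C_i > -\delta_{-i}$ and $\expec_\qprob[C_i] = 0$ for all $\iii$, and there is $z \in \Real^I$ with $\sum_i z_i = 0$ such that
\begin{equation}\label{eq:AK}
C_i + \delta_i \log\Big(1 + \frac{C_i}{\delta_{-i}}\Big) = z_i + C_i^* + \delta_i L, \quad \forall \iii, \qquad \log \frac{\ud \qprob}{\ud \qprob^*} \sim -L,
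\end{equation}
where $L \dfn \sum_{j \in I} \lambda_j \log(1 + C_j/\delta_{-j})$.
\end{thm}

\subsection{The Jacobian at an equilibrium}

We measure each security from its lower bound, by setting
\[
X_i \dfn (\delta_{-i} + C_i)/\delta, \qquad X \dfn (X_i)_{\iii}.
\]
In equilibrium, $X$ takes values in the open simplex
\[
\Sx \dfn \Big\{ x \in (0, \infty)^I \ \Big| \ \sum_{\iii} x_i = n \Big\},
\]
which contains $\mu = (\mu_i)_{\iii}$. For $\iii$, define the functions
\[
g_i(y) \dfn \frac{y}{\lambda_i} + \log y \quad (y > 0), \qquad
\theta_i(y) \dfn \frac{y}{\lambda_i + y}, \quad k_i(y) \dfn \lambda_i \theta_i(y) \quad (y \geq 0).
\]
They satisfy
\begin{equation}\label{eq:k}
g_i'(y) = \frac{1}{k_i(y)} = \frac{1}{\lambda_i} + \frac1y, \qquad y - k_i(y) = y\, \theta_i(y).
\end{equation}
For $x$ in the closed simplex $\overline\Sx$, write $k \dfn (k_i(x_i))_{\iii}$ and $K \dfn \sum_i k_i > 0$, and set
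\[
A(x) \dfn \diag(k) + \frac{(x - k) k^\top}{K}.
\]
Equivalently, for $v \in \Real^I$,
\begin{equation}\label{eq:A}
(A(x) v)_i = k_i \big(v_i - t(x, v)\big) + x_i\, t(x, v), \qquad t(x, v) \dfn \frac{k^\top v}{K}.
\end{equation}
The matrix $A(x)$ is continuous in $x \in \overline\Sx$, has non-negative entries, and satisfies $A(x) \one = x$. We define the \emph{Jacobian} of an equilibrium to be
\[
J \dfn \expec_\qprob[A(X)].
\]

\begin{prop}\label{prop:index}
The following statements hold.
\begin{enumerate}
\item A pair $(\qprob, (C_i)_{\iii})$ with $\qprob \in \PP$ is a Nash equilibrium if and only if $X$ is $\Sx$-valued, $\expec_\qprob[X] = \mu$, and
\begin{equation}\label{eq:foc}
g_i(X_i) \sim \log (\ud \prob_i / \ud \qprob), \quad \forall \iii.
\end{equation}
\item If $\det J > 0$ at every Nash equilibrium, there is exactly one Nash equilibrium.
\item Suppose that $\Omega$ is finite and that $\det J < 0$ at some Nash equilibrium. Then every neighbourhood of $(\prob_i)_{\iii}$ in $\PP^I$ contains a non-empty open set of beliefs with at least three Nash equilibria.
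\end{enumerate}
\end{prop}

\begin{rem}\label{rem:realise}
Take any $\qprob \in \PP$ and any $\Sx$-valued $X$ with $\expec_\qprob[X] = \mu$. Since $\exp(g_i(X_i))$ is positive and bounded, \eqref{eq:foc} defines beliefs $\prob_i \in \PP$, and $(\qprob, X)$ is an equilibrium for them. Compare \cite[Lemma 2.2]{Son}.
\end{rem}

\section{Uniqueness of Nash Equilibrium}\label{sec:unique}

\subsection{A test for each agent}

The determinant of $J$ involves all agents at once. Nevertheless, its positivity can be established by looking at one security at a time.

\begin{prop}\label{prop:test}
Consider a Nash equilibrium, and let $a_i \dfn \operatorname{ess\,inf} X_i$ and $b_i \dfn \operatorname{ess\,sup} X_i$. Suppose that each $\iii$ satisfies at least one of the conditions
\begin{enumerate}
\item[(T1)] $b_i - 8 a_i \leq 1 + 3 \lambda_i$;
\item[(T2)] $\var_\qprob(X_i) \leq 2 \lambda_i \mu_i^2$.
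\end{enumerate}
Then $\det J > 0$.
\end{prop}

With two agents we have $b_i \leq n = 1$, so (T1) always holds. Propositions \ref{prop:index} and \ref{prop:test} thus contain the two-agent uniqueness theorem of \cite[Theorem 3.7]{AK}.

\subsection{Conditions on beliefs}

The main uniqueness result involves only the primitives of the market.

\begin{thm}\label{thm:unique}
For any number of agents, any risk tolerances and any state space, there is exactly one Nash equilibrium under any one of the following conditions:
\begin{enumerate}
\item[(U1)] $\osc \big( \log (\ud \prob_i / \ud \prob_j) \big) \leq 1/\lambda_i + \log (7/\lambda_i) + 4$ for all $i, j \in I$;
\item[(U2)] $\osc(C_i^*) \leq (1 - \lambda_{\max}/1000)\, \delta_{-i}$ for all $\iii$;
\item[(U3)] $u^* \leq 2 \delta_i \delta_{-i}/\delta$ for all $\iii$.
\end{enumerate}
\end{thm}

\begin{rem}
The bound in (U1) always exceeds $\log(7 \mathrm e^5) > \log 1000$. Hence the equilibrium is unique in any market where each likelihood ratio $\ud \prob_i / \ud \prob_j$ varies across states by a factor of at most $1000$. The admissible factor grows exponentially in $1/\lambda_i$.

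Condition (U2) holds whenever $\osc(C_i^*) \leq 0.999\, \delta_{-i}$ for all $i$. If agents have common subjective beliefs and endowments $(E_i)_{\iii}$, then $C_i^* \sim \lambda_i \sum_j E_j - E_i$ by \cite[Remark 1.3]{AK}, and (U2) can be read directly from the endowments.
\end{rem}

\subsection{Replicated markets}

The \emph{$r$-fold replica} of a market, in the sense of \cite{DS}, has $r$ agents with characteristics $(\delta_i, \prob_i)$ for each $\iii$. In the next result, $u^*$, $\delta$ and $\lambda_{\min}$ refer to the original market.

\begin{thm}\label{thm:replica}
For any risk tolerances, any state space and any $(\prob_i)_{\iii} \in \PP^I$, the $r$-fold replica has exactly one Nash equilibrium whenever
\[
r \geq \frac{(2 + u^*/\delta)^2}{\lambda_{\min}}.
\]
\end{thm}

Since $u^*$ is always finite, no integrability assumption is needed. Uniqueness holds among all equilibria, and not only among those that treat identical agents alike.

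\section{Multiple Equilibria}\label{sec:multi}

\subsection{Arbitrary risk tolerances}

From five agents onwards, no choice of risk tolerances can replace a restriction on beliefs.

\begin{thm}\label{thm:all}
Let $n + 1 \geq 5$, and let $(\delta_i)_{\iii} \in (0, \infty)^I$ be arbitrary. On some state space with at most $(n+1)^2$ states, there is a non-empty open set of beliefs with at least three Nash equilibria.
\end{thm}

\begin{rem}
Call a profile of risk tolerances \emph{safe} if the equilibrium is unique for all beliefs on all finite state spaces. By \cite{AK} and \cite[Theorems 1.1 and 8.2]{Son}, every profile is safe for two or three agents, while both safe and unsafe profiles exist for four agents. Theorem \ref{thm:all} shows that no profile is safe for five or more. In particular, the number five in its statement cannot be lowered.
\end{rem}

\subsection{Equal risk tolerances}

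The last result shows that the bounds (U1) and (U2) are asymptotically exact in large markets with equal risk tolerances.

\begin{thm}\label{thm:sharp}
Suppose that all agents have the same risk tolerance.
\begin{enumerate}
\item Let $c > 1$. For all sufficiently large $n$, there is a non-empty open set of beliefs on four states that have at least three Nash equilibria and satisfy
\[
\osc \big( \log (\ud \prob_i / \ud \prob_j) \big) \leq c/\lambda_i, \qquad \osc(C_i^*) \leq c\, \delta_{-i}, \qquad \forall i, j \in I.
\]
\item For all sufficiently large $n$, there is a non-empty open set of beliefs on three states with at least three Nash equilibria.
\end{enumerate}
\end{thm}

By statement (1), neither (U1) nor (U2) remains sufficient if its right-hand side is multiplied by a constant greater than one. In statement (2), the number of states is the smallest possible, because two states give uniqueness \cite[Theorem 1.1]{Son}.

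\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:index}}

\subsubsection{The equilibrium conditions}

Note that $g_i(X_i) \sim C_i/\delta_i + \log(1 + C_i/\delta_{-i})$ and $C_i^*/\delta_i \sim \log(\ud \prob_i / \ud \qprob^*)$. Hence \eqref{eq:AK} implies \eqref{eq:foc}. Summing the first equation of \eqref{eq:AK} over $i$ gives $\sum_i C_i = 0$, so $X$ is $\Sx$-valued.

Conversely, let $X$ be $\Sx$-valued and satisfy \eqref{eq:foc}. Averaging \eqref{eq:foc} with weights $\lambda_i$ gives $L \sim \log(\ud \qprob^* / \ud \qprob)$. Substituting this back yields the first equation of \eqref{eq:AK} for some constants $z_i$, and summation shows that $\sum_i z_i = 0$. Finally, $\expec_\qprob[C_i] = 0$ is equivalent to $\expec_\qprob[X_i] = \mu_i$. This proves (1).

\subsubsection{The index formula}

Each $g_i$ is an increasing diffeomorphism from $(0, \infty)$ onto $\Real$. For $\zeta \in \Real^I$, there is therefore a unique pair $(s, x) \in \Real \times \Sx$ with $\zeta_i = s + g_i(x_i)$ for all $i$, and it depends smoothly on $\zeta$. Define $\Gamma(\zeta) \dfn \mathrm e^s x$.

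By \eqref{eq:k}, the derivatives of $s$ and $x_i$ in a direction $v$ are $t(x, v)$ and $k_i (v_i - t(x, v))$. Thus $D\Gamma(\zeta) = \mathrm e^s A(x)$. This matrix is invertible, because $\det A(x) = (n/K) \prod_i k_i$. Since $\mathrm e^{\zeta_i} = \Gamma_i(\zeta)\, \mathrm e^{x_i/\lambda_i}$ and $A(x) \one = x$, we also have
\begin{equation}\label{eq:Gamma}
\mathrm e^{\zeta_i - n/\lambda_i} \leq \Gamma_i(\zeta) \leq \mathrm e^{\zeta_i}, \qquad 0 \leq \partial_j \Gamma_i \leq \Gamma_i.
\end{equation}

Let $\xi_i \dfn \log(\ud \prob_i / \ud \prob)$, and define
\[
G(w) \dfn \expec_\prob[\Gamma(w + \xi)], \qquad w \in \Real^I.
\]
By \eqref{eq:Gamma} and dominated convergence, $G$ is continuously differentiable, and $\log G_i(w) - w_i \in [-n/\lambda_i, 0]$.

An equilibrium determines a unique $w$ with $w_i + \xi_i = \log(\ud \qprob / \ud \prob) + g_i(X_i)$ for all $i$, and then $G(w) = \expec_\qprob[X] = \mu$. Conversely, suppose that $G(w) = \mu$, and let $(s, X)$ be the random pair associated with $w + \xi$. Summing coordinates gives $\expec_\prob[\mathrm e^s] = 1$, so $\ud \qprob / \ud \prob = \mathrm e^s$ defines an equilibrium by (1). Equilibria therefore correspond bijectively to solutions of $G(w) = \mu$, and $DG(w) = J$ at such a solution.

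The coordinatewise logarithm of $G$ differs from the identity by a bounded map. Its Brouwer degree at $\log \mu$ on every large ball is thus equal to one, by the linear homotopy to the identity; see \cite[Chapter 1]{Dei}. Consequently, if $\det J \neq 0$ at every equilibrium, there are finitely many equilibria, and
\begin{equation}\label{eq:index}
\sum_{\text{equilibria}} \operatorname{sign} \det J = 1.
\end{equation}
This proves (2).

\subsubsection{Three equilibria}

Let $\Omega$ be finite, and regard $G$ as a function of $(w, \xi) \in \Real^I \times \Real^{I \times \Omega}$. Every $\xi$ defines beliefs through $\log(\ud \prob_i / \ud \prob) \sim \xi_i$. This map onto $\PP^I$ is continuous and open, and normalising $\xi$ only translates $w$.

The derivative of $G$ with respect to $\xi(\omega)$ is invertible for each $\omega$, so $G$ is a submersion. By the parametric transversality theorem \cite[Chapter 2, \S 3]{GP}, $\mu$ is a regular value of $G(\cdot, \xi)$ for almost every $\xi$. The equilibrium with $\det J < 0$ persists under small changes of $\xi$, by the implicit function theorem. Hence \eqref{eq:index} gives parameters $\xi$, arbitrarily close to the original one, with at least three non-degenerate equilibria. These in turn persist on a neighbourhood, which proves (3). \qed

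\subsection{Proof of Proposition \ref{prop:test}}

Write $\expec$ for $\expec_\qprob$, and $k_i$ for $k_i(X_i)$. Define the weighted expectation $\hE_i[\,\cdot\,] \dfn \expec[k_i \,\cdot\,]/\expec[k_i]$.

\begin{lem}\label{lem:one}
If agent $i$ satisfies {\rm (T1)} or {\rm (T2)}, then
\[
\hE_i[T^2] + \lambda_i^{-1}\, \hE_i[T]\, \hE_i[X_i T] > 0
\]
for every bounded random variable $T \neq 0$ with $\expec[T] = 0$.
\end{lem}

\begin{proof}
We drop the index $i$ throughout this proof. Let $U \dfn \hE[T/X]$ and $V \dfn \hE[XT]$, which are well defined because $k/X \leq 1$. By \eqref{eq:k}, the condition $\expec[T] = 0$ reads $\hE[T] = -\lambda U$. We must therefore show that $UV < \hE[T^2]$.

For constants $\alpha \geq 0$ and $\beta > 0$, put $W \dfn X + \alpha/X - \beta$. Then $\hE[TW] = V + (\alpha + \lambda \beta) U$, and so
\[
4 (\alpha + \lambda \beta)\, UV \leq \hE[TW]^2 \leq \hE[W^2]\, \hE[T^2].
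\]
It suffices to choose the constants so that
\begin{equation}\label{eq:W}
\hE[W^2] < 4 (\alpha + \lambda \beta).
\end{equation}

Under (T1), take $\alpha = 2ab$ and $\beta = b + 2a$. Then $W = (X - b)(1 - 2a/X)$, and $|1 - 2a/X| \leq 1$. If $X = b$ almost surely, then $W = 0$ and \eqref{eq:W} holds. Otherwise, $\hE[W^2] < b\, \hE[b - X]$, since $X > 0$. As $k$ is an increasing function of $X$, we have $\hE[X] \geq \expec[X] = 1 - \lambda$. Therefore,
\[
\hE[W^2] < b\,(b - 1 + \lambda) \leq b\,(8a + 4\lambda) \leq 4(\alpha + \lambda \beta).
\]

Under (T2), take $\alpha = 0$ and $\beta = \mu$, and let $\sigma^2 \dfn \var_\qprob(X)$. The Cauchy-Schwarz inequality gives
\[
\mu^2 \leq \expec[\theta(X)]\, \expec[X(\lambda + X)] = \expec[\theta(X)]\, (\mu + \sigma^2).
\]
Using $\theta \leq 1$ and $\lambda \mu \leq 1/4$, we obtain
\[
\hE[W^2] \leq \frac{\sigma^2}{\expec[\theta(X)]} \leq \frac{\sigma^2 (\mu + \sigma^2)}{\mu^2} \leq 2 \lambda \mu\, (1 + 2 \lambda \mu) \leq 3 \lambda \mu,
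\]
which again gives \eqref{eq:W}.
\end{proof}

For $\tau \in [0, 1]$, define a matrix $J_\tau$ by
\[
(J_\tau v)_i \dfn \expec[k_i (v_i - T)] + \tau\, \expec[(X_i - \mu_i) T] + \mu_i\, \expec[T], \qquad T \dfn t(X, v).
\]
By \eqref{eq:A}, $J_1 = J$. At the other end, $J_0 = M + \mu \pi^\top$, where $\pi \dfn \expec[k/K]$ and $M \dfn \expec[\diag(k) - k k^\top/K]$. The matrix $M$ is symmetric and positive semidefinite, with kernel spanned by $\one$. Its adjugate is therefore $c\, \one \one^\top$ for some $c > 0$, and $\det J_0 = c\, (\pi^\top \one)(\one^\top \mu) = cn > 0$. It remains to show that every $J_\tau$ is non-singular.

Suppose that $J_\tau v = 0$. Summing the coordinates gives $\expec[T] = 0$. Since $X_i = k_i (1 + X_i/\lambda_i)$, the $i$-th coordinate then reads
\begin{equation}\label{eq:kernel}
v_i - \hE_i[T] + \tau \big( \hE_i[T] + \lambda_i^{-1} \hE_i[X_i T] \big) = 0.
\end{equation}
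Multiply this by $\expec[k_i T] = \expec[k_i]\, \hE_i[T]$, and sum over $i$. By the definition of $T$,
\[
\sum_{\iii} v_i\, \expec[k_i T] = \expec[K T^2] = \sum_{\iii} \expec[k_i]\, \hE_i[T^2].
\]
We arrive at
\[
\sum_{\iii} \expec[k_i] \Big\{ (1 - \tau) \big( \hE_i[T^2] - \hE_i[T]^2 \big) + \tau \big( \hE_i[T^2] + \lambda_i^{-1} \hE_i[T]\, \hE_i[X_i T] \big) \Big\} = 0.
\]
The random variable $T$ is bounded and has mean zero. If $T \neq 0$, it is not constant, and Lemma \ref{lem:one} makes every term in braces strictly positive. Hence $T = 0$, and \eqref{eq:kernel} gives $v = 0$. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

Fix an arbitrary Nash equilibrium. By Propositions \ref{prop:index} and \ref{prop:test}, it suffices to verify (T1) or (T2) for each agent.

We first show that (T1) follows from
\begin{equation}\label{eq:oscg}
\osc(g_i(X_i)) \leq 1/\lambda_i + \log(7/\lambda_i) + 4.
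\end{equation}
Assume \eqref{eq:oscg}, so that $a_i > 0$, and suppose that (T1) fails. Then $b_i > 1$ and $b_i - a_i > 1 + 3\lambda_i + 7 a_i$. With $y \dfn 7 a_i/\lambda_i$, it follows that
\[
\osc(g_i(X_i)) = \frac{b_i - a_i}{\lambda_i} + \log \frac{b_i}{a_i} > \frac{1}{\lambda_i} + 3 + y - \log y + \log \frac{7}{\lambda_i}.
\]
This contradicts \eqref{eq:oscg}, because $y - \log y \geq 1$.

\subsubsection{Condition {\rm (U1)}}

By \eqref{eq:foc}, $g_i(X_i) - g_j(X_j) \sim \log(\ud \prob_i / \ud \prob_j)$. Discard a null set, so that these relations, market clearing and the essential bounds all hold pointwise. If $X_i(\omega) > X_i(\omega')$, market clearing provides some $j$ with $X_j(\omega) < X_j(\omega')$. Then
\[
g_i(X_i(\omega)) - g_i(X_i(\omega')) \leq \osc \big( g_i(X_i) - g_j(X_j) \big) = \osc \big( \log(\ud \prob_i / \ud \prob_j) \big).
\]
Hence (U1) implies \eqref{eq:oscg}.

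\subsubsection{Condition {\rm (U2)}}

By \eqref{eq:AK}, $g_i(X_i) \sim C_i^*/\delta_i + L$ for every $i$, and each $C_i^*$ is bounded. In every state, some $j$ has $X_j \geq \mu_j$, so $L$ is bounded below. It follows that $a_i > 0$ for all $i$.

Let $\ell_i \dfn \log(b_i/a_i)$ and $\ell \dfn \max_i \ell_i$. Then $\osc(L) \leq \ell$, and so
\begin{equation}\label{eq:U2}
\osc(g_i(X_i)) = \frac{b_i - a_i}{\lambda_i} + \ell_i \leq \frac{\osc(C_i^*)}{\delta_i} + \ell.
\end{equation}
Put $\eta \dfn \lambda_{\max}/1000$. For an agent $j$ with $\ell_j = \ell$, \eqref{eq:U2} and (U2) give
\[
b_j - a_j \leq (1 - \eta) \mu_j \leq (1 - \eta) b_j,
\]
whence $\ell \leq \log(1/\eta)$. Returning to \eqref{eq:U2}, we obtain for every $i$ that
\[
\osc(g_i(X_i)) \leq 1/\lambda_i - 1 + \log(1000/\lambda_i).
\]
Since $1000 < 7 \mathrm e^5$, this implies \eqref{eq:oscg}.

\subsubsection{Condition {\rm (U3)}}

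Let $D_i \dfn 1 + C_i/\delta_{-i}$ and $u_i \dfn \U_i(C_i)$. By \eqref{eq:foc}, $\ud \prob_i / \ud \qprob$ is a constant multiple of $D_i \exp(C_i/\delta_i)$. Since $\expec_\qprob[D_i] = 1$, the constant equals $\expec_{\prob_i}[\exp(-C_i/\delta_i)] = \exp(-u_i/\delta_i)$. Thus, in any Nash equilibrium,
\begin{equation}\label{eq:expmoment}
\expec_\qprob[D_i \exp(C_i/\delta_i)] = \exp(u_i/\delta_i).
\end{equation}
Jensen's inequality under the probability $D_i \,\ud \qprob$ now gives
\begin{equation}\label{eq:gain}
u_i \geq \expec_\qprob[D_i C_i] = \var_\qprob(C_i)/\delta_{-i} \geq 0.
\end{equation}
As $\sum_j u_j \leq u^*$, it follows that $\var_\qprob(X_i) \leq \delta_{-i} u^*/\delta^2$. Under (U3), the right-hand side is at most $2 \lambda_i \mu_i^2$, which is (T2). \qed

\subsection{Proof of Theorem \ref{thm:replica}}

Fix a Nash equilibrium of the replica. By \eqref{eq:foc}, two copies of the same agent have values of $g_i(X_i)$ that differ by a constant. One of their securities therefore dominates the other. Both have zero price, so they coincide.

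Write $C_i$, $D_i$ and $u_i$ for the quantities of the preceding proof, computed in the replica for any copy of agent $\iii$. The replica has the same measure $\qprob^*$ as the original market, and its competitive gain is $r u^*$. Hence $\sum_{\iii} C_i = 0$ and $\sum_{\iii} u_i \leq u^*$. Also, $u_i \geq 0$ by \eqref{eq:gain}.

On $\{C_i \geq 0\}$ we have $D_i \geq 1$, so the positive part of $C_i$ satisfies
\[
C_i^+/\delta_i \leq \log\big(\mathrm e + D_i \exp(C_i/\delta_i)\big).
\]
The function $(\log y)^2$ is concave on $[\mathrm e, \infty)$. Therefore \eqref{eq:expmoment} gives, with norms taken in $\mathbb L^2(\qprob)$,
\[
\|C_i^+\| \leq \delta_i \log\big(\mathrm e + \exp(u_i/\delta_i)\big) \leq u_i + 2 \delta_i.
\]
Market clearing implies $|C_i| \leq \sum_{j \in I} C_j^+$. Consequently,
\[
\var_\qprob(C_i) \leq (u^* + 2\delta)^2 \leq r \lambda_i \delta^2.
\]

In the replica, total risk tolerance is $r\delta$, and a copy of agent $i$ has the share $\lambda_i/r$. Condition (T2) therefore reads
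\[
\var_\qprob(C_i) \leq 2 r \lambda_i \delta^2 (1 - \lambda_i/r)^2.
\]
It holds because $r \geq 4$ gives $(1 - \lambda_i/r)^2 \geq 9/16$. Propositions \ref{prop:index} and \ref{prop:test} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:all}}

\subsubsection{Reduction to a singular matrix}

Let $\K \subseteq \Real^{I \times I}$ be the convex cone generated by $\{A(x) \mid x \in \Sx\}$. Its closure $\overline\K$ contains $A(x)$ for all $x \in \overline\Sx$. Recall that the sum of an interior point of a convex cone and a point of its closure is an interior point.

\begin{lem}\label{lem:cone}
The interior of $\K$ contains a matrix $J^\circ$ with $J^\circ \one = \mu$. If it contains a singular matrix that maps $\one$ to $\mu$, then the conclusion of Theorem \ref{thm:all} holds.
\end{lem}

\begin{proof}
We have $A(n e_i) = n e_i e_i^\top$, so $\overline\K$ contains all non-negative diagonal matrices. For $i \neq j$, take $x = (n - \eps) e_i + \eps e_j$. The only non-zero off-diagonal entries of $A(x)$ are
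\[
A_{ij} = (x_i - k_i) k_j/K, \qquad A_{ji} = (x_j - k_j) k_i/K.
\]
As $\eps \downarrow 0$, the ratio $A_{ij}/\eps$ has a positive limit, whereas $A_{ji} = O(\eps^2)$. The linear span of $\K$ thus contains $e_i e_j^\top$ for all $i$ and $j$, so $\K$ has non-empty interior. Scale an interior point until its row sums are at most $\mu$, and add a non-negative diagonal matrix to obtain $J^\circ$.

For the second claim, choose a basis of the domain that begins with $\one$, and a basis of the target that begins with $\mu$. Matrices that map $\one$ to $\mu$ are then block triangular, with an unconstrained $n \times n$ diagonal block. Their determinant is a fixed non-zero multiple of the determinant of that block. A singular block can be approximated by blocks with determinant of either sign. Hence $\K$ contains a matrix $J'$ with $J' \one = \mu$ and $\det J' < 0$.

By Carath\'eodory's theorem for cones, $J' = \sum_\omega q_\omega A(x^\omega)$ with $q_\omega > 0$, $x^\omega \in \Sx$, and at most $(n+1)^2$ terms. The identity $J' \one = \mu$ gives $\sum_\omega q_\omega x^\omega = \mu$, and hence $\sum_\omega q_\omega = 1$. Now apply Remark \ref{rem:realise} and Proposition \ref{prop:index}(3).
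\end{proof}

Fix $J^\circ$ as in Lemma \ref{lem:cone}. For small $\eps > 0$, we shall construct $\widetilde J \in \overline\K$ such that $\widetilde J \one = \mu$ and $\widetilde J + \eps J^\circ$ is singular. The agents will be split into two groups. In each state, one member of one group has a large coordinate, the rest of that group has coordinate zero, and all members of the other group have positive coordinates.

\subsubsection{A two-parameter family}

Let $I_+$ consist of two agents with the smallest risk tolerances, and let $I_- \dfn I \setminus I_+$. A formula containing $\pm$ and $\mp$ is asserted for both choices of sign. Put
\[
m_\pm \dfn |I_\pm|, \qquad \Lambda_\pm \dfn \sum_{i \in I_\pm} \lambda_i, \qquad \mu_\pm \dfn \sum_{i \in I_\pm} \mu_i = m_\pm - \Lambda_\pm.
\]
Write $\ell \dfn \Lambda_+$. Since $n \geq 4$, we have $0 < \ell \leq 2/5$ and $m_- \geq 3$. Also, $\mu_+ = 2 - \ell$ and $\mu_- = n - 2 + \ell$.

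Set $\beta_+ \dfn 9/20$ and $\beta_- \dfn 11/20$. For a point $Y = (Y_+, Y_-)$ of the rectangle
\[
\B \dfn [0, 3/5] \times [0, n - 3],
\]
and for a real number $\gamma$, define
\begin{gather*}
\Delta \dfn n - Y_+ - Y_-, \qquad Z_\pm \dfn Y_\pm + \Delta, \qquad p_\pm \dfn (\mu_\pm - Y_\pm)/\Delta, \\
R_\pm \dfn \gamma \beta_\pm p_\mp \Delta, \qquad \rho_\pm \dfn R_\pm/Z_\pm, \qquad \eta_\pm \dfn 1 - \rho_\pm/p_\mp.
\end{gather*}
On $\B$ we have $\Delta \geq 12/5$, $p_\pm > 0$, $p_+ + p_- = 1$, and
\begin{equation}\label{eq:mean}
p_\pm Z_\pm + p_\mp Y_\pm = \mu_\pm.
\end{equation}
Define vectors $v^+, v^- \in \Real^I$ by the requirements
\[
v^+ + v^- = \one, \qquad v_i^\pm = \frac{R_\pm}{k_i(Z_\pm)} = \frac{R_\pm}{\lambda_i} + \rho_\pm \quad \text{for } i \in I_\pm,
\]
and let
\[
h^\pm \dfn J^\circ v^\pm - n^{-1} (\one^\top J^\circ v^\pm)\, \mu.
\]
Then $h^- = -h^+$ and $\one^\top h^\pm = 0$. The sums $\sum_{i \in I_+} h_i^+$ and $\sum_{i \in I_-} h_i^-$ therefore have a common value, which we call $\bar h$. It is affine in $\gamma$, with coefficients continuous in $Y$.

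The product $p_+ p_- \Delta$ is bounded away from zero on $\B$. For all small $\eps \geq 0$, the equation
\begin{equation}\label{eq:gamma}
(1 - \gamma)\, p_+ p_- \Delta = \eps \bar h
\end{equation}
thus determines $\gamma$ as a continuous function of $(Y, \eps)$, with $\gamma = 1$ at $\eps = 0$. We use this value of $\gamma$ from now on. By \eqref{eq:mean},
\[
\eta_\pm \mu_\pm - (1 - \rho_\pm) Y_\pm = p_\pm \Delta - p_\pm R_\pm/p_\mp = p_\pm \Delta\, (1 - \gamma \beta_\pm).
\]
Together with \eqref{eq:gamma} and $\beta_+ + \beta_- = 1$, this gives
\begin{equation}\label{eq:balance}
\eta_\pm \mu_\pm - \eps \bar h/p_\mp = R_\mp + (1 - \rho_\pm) Y_\pm.
\end{equation}

At $\eps = 0$, we have $\rho_\pm/p_\mp = \beta_\pm \Delta/Z_\pm \leq \beta_\pm$ and $R_\pm/p_\mp = \beta_\pm \Delta \geq 27/25$. Hence, at $\eps = 0$,
\begin{equation}\label{eq:signs}
0 < \eta_\pm < 1 - \rho_\pm, \qquad R_\pm > p_\mp.
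\end{equation}
For small $\eps \geq 0$ and $i \in I_\pm$, let $y_i > 0$ be the solution of
\begin{equation}\label{eq:y}
\theta_i(y_i) \big( R_\pm + (1 - \rho_\pm) y_i \big) = \eta_\pm \mu_i - \eps h_i^\pm/p_\mp.
\end{equation}
The left-hand side increases strictly from $0$ to $\infty$, and the right-hand side is positive. So $y_i$ is well defined and continuous in $(Y, \eps)$.

\subsubsection{Choice of the parameters}

\begin{lem}\label{lem:miranda}
For every sufficiently small $\eps > 0$, there is $Y \in \B$ such that $\sum_{i \in I_\pm} y_i = Y_\pm$, and $p_\mp y_i < \mu_i$ for all $i \in I_\pm$.
\end{lem}

\begin{proof}
We establish strict inequalities at $\eps = 0$. By compactness of $\B$, they persist for small $\eps$.

At $y = \mu_i/p_\mp$, the right-hand side of \eqref{eq:y} equals $(p_\mp - \rho_\pm) y$. The left-hand side, evaluated at $y$, is larger, because \eqref{eq:signs} gives
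\[
R_\pm + (1 - \rho_\pm) y > (p_\mp - \rho_\pm)(\lambda_i + y).
\]
Thus $p_\mp y_i < \mu_i$ throughout $\B$.

Let $f_\pm(Y) \dfn \sum_{i \in I_\pm} y_i - Y_\pm$. Clearly $f_\pm > 0$ on the side $\{Y_\pm = 0\}$ of $\B$. We claim that $f_\pm < 0$ on the opposite side. Given the claim, the Poincar\'e-Miranda theorem \cite{Kul} provides a common zero of $f_+$ and $f_-$, which proves the lemma.

By \eqref{eq:y}, each point $(\lambda_i, y_i)$ with $i \in I_\pm$ is a zero of the polynomial
\[
H(\lambda, y) \dfn y \big( R_\pm + (1 - \rho_\pm) y \big) - \eta_\pm (1 - \lambda)(\lambda + y).
\]
Its quadratic part is $(1 - \rho_\pm) y^2 + \eta_\pm \lambda y + \eta_\pm \lambda^2$, so $H$ is convex by \eqref{eq:signs}. It is therefore non-positive at the average of these points. With $S \dfn \sum_{i \in I_\pm} y_i$, this says that
\[
\frac{S}{\Lambda_\pm + S} \big( m_\pm R_\pm + (1 - \rho_\pm) S \big) \leq \eta_\pm \mu_\pm = R_\mp + (1 - \rho_\pm) Y_\pm,
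\]
where the equality is \eqref{eq:balance}. The left-hand side increases with $S$. If $f_\pm \geq 0$ and $Y_\pm > 0$, we may replace $S$ by $Y_\pm$ and rearrange, to obtain
\[
\Psi_\pm \dfn \frac{m_\pm R_\pm - R_\mp}{\Lambda_\pm} + \rho_\pm - \frac{R_\mp}{Y_\pm} \leq 1.
\]
It remains to show that $\Psi_\pm > 1$ on the relevant side. Recall that $R_\pm = \beta_\pm (\mu_\mp - Y_\mp)$ at $\eps = 0$.

On the side $Y_+ = 3/5$, we have $R_- = \frac{11}{20} (\frac75 - \ell)$. Put $d \dfn \mu_- - Y_- \geq 1 + \ell$, so that $Z_+ = 2 - \ell + d$. Then
\[
R_+ \geq \frac{9}{20}(1 + \ell), \qquad \rho_+ = \frac{9}{20} \cdot \frac{d}{2 - \ell + d} \geq \frac{3}{20}(1 + \ell).
\]
Substituting these bounds, and using the inequality of arithmetic and geometric means, we find
\[
\Psi_+ \geq \frac{13}{100\, \ell} + \frac{16\, \ell}{15} + \frac{19}{60} \geq 2 \sqrt{\frac{52}{375}} + \frac{19}{60} > \frac{7}{10} + \frac{19}{60} > 1.
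\]

On the side $Y_- = n - 3$, we have $Y_- \geq 1$, $R_+ = \frac{9}{20}(1 + \ell)$ and $R_- \geq \frac{11}{20}(\frac75 - \ell)$. Using $m_- \geq 3$, $\rho_- > 0$ and $\ell \leq 2/5$, we find
\[
\Psi_- \geq \frac{3 R_- - R_+}{1 - \ell} - R_+ \geq \frac{21}{10} - \frac{6}{25 (1 - \ell)} - \frac{9}{20}(1 + \ell) \geq \frac{107}{100}.
\]
This proves the claim.
\end{proof}

\subsubsection{The singular matrix}

Fix $\eps > 0$ and $Y$ as in Lemma \ref{lem:miranda}. For $i \in I_\pm$, define
\[
x^i \dfn Z_\pm e_i + \sum_{j \in I_\mp} y_j e_j \in \overline\Sx, \qquad q_i \dfn \frac{\mu_i - p_\mp y_i}{Z_\pm} > 0.
\]
By \eqref{eq:mean}, $\sum_{i \in I_\pm} q_i = p_\pm$, and therefore $\sum_{\iii} q_i x^i = \mu$. The matrix $\widetilde J \dfn \sum_{\iii} q_i A(x^i)$ thus lies in $\overline\K$ and maps $\one$ to $\mu$.

By \eqref{eq:k} and the definition of $v^\pm$, equation \eqref{eq:y} can be rewritten as
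\begin{equation}\label{eq:y2}
k_i(y_i)(v_i^\pm - 1) + (1 - \rho_\pm) y_i = \eta_\pm \mu_i - \eps h_i^\pm/p_\mp, \qquad i \in I_\pm.
\end{equation}
Summing over $I_\pm$ and using \eqref{eq:balance} gives $\sum_{i \in I_\pm} k_i(y_i)(v_i^\pm - 1) = R_\mp$. On the other hand, for $j \in I_\mp$,
\[
k_j(Z_\mp)(v_j^\pm - 1) = -k_j(Z_\mp)\, v_j^\mp = -R_\mp.
\]
Adding these two identities shows that $t(x^j, v^\pm) = 1$ for $j \in I_\mp$. Since $v^+ + v^- = \one$, it also follows that $t(x^j, v^\pm) = 0$ for $j \in I_\pm$. In particular, $v^+$ is not a multiple of $\one$.

We can now compute, from \eqref{eq:A} and \eqref{eq:y2}, that for $i \in I_\pm$,
\begin{align*}
(\widetilde J v^\pm)_i &= q_i R_\pm + p_\mp \big( k_i(y_i)(v_i^\pm - 1) + y_i \big) \\
&= \rho_\pm (q_i Z_\pm + p_\mp y_i) + p_\mp \eta_\pm \mu_i - \eps h_i^\pm \\
&= p_\mp \mu_i - \eps h_i^\pm.
\end{align*}
Because $\widetilde J v^+ = \mu - \widetilde J v^-$ and $h^- = -h^+$, the two cases combine to $\widetilde J v^+ = p_- \mu - \eps h^+$.

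The matrix $(\widetilde J + \eps J^\circ)/(1 + \eps)$ therefore maps both of the independent vectors $\one$ and $v^+$ to multiples of $\mu$, so it is singular. It lies in the interior of $\K$ and maps $\one$ to $\mu$. Lemma \ref{lem:cone} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\subsubsection{A construction for large markets}

Let $\phi$ and $q$ be strictly positive probability vectors on $\{0, \ldots, m - 1\}$. Let $M = (M_{g\omega})$ be a non-negative $m \times m$ matrix, whose rows index groups of agents and whose columns index states. Assume that row $0$ and column $0$ are strictly positive, and that
\begin{equation}\label{eq:margins}
\phi^\top M = \one^\top, \qquad M q = \one.
\end{equation}
Any block $(M_{g\omega})_{g, \omega \geq 1}$ has a unique completion that satisfies \eqref{eq:margins}, and the completion is continuous in the block and in $(\phi, q)$. Indeed, the first constraint determines $M_{0\omega}$ for $\omega \geq 1$, and the second then determines column $0$. The one remaining constraint follows by averaging.

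Let $\Pi$ be the matrix whose entries are $1$ where $M$ is positive and $0$ elsewhere. Assume that
\begin{equation}\label{eq:pattern}
\det M \cdot \det \Pi < 0.
\end{equation}

Put $N \dfn n + 1$, so that $\lambda_i = 1/N$. Divide the agents into $m$ groups with proportions $\phi^N \to \phi$. Replace the zeros of $M$ by $N^{-2}$, and recompute row $0$ and column $0$ from \eqref{eq:margins}, with $\phi^N$ in place of $\phi$. The resulting matrices $M^N$ converge to $M$, and are strictly positive for large $N$.

For an agent $i$ in group $g$, set $X_i(\omega) \dfn (n/N) M^N_{g\omega}$, and let $\qprob \dfn q$. Then $X$ is $\Sx$-valued with mean $\mu$. By Remark \ref{rem:realise}, it is an equilibrium for the beliefs given by
\[
\log(\ud \prob_i / \ud \qprob) \sim N X_i + \log X_i.
\]
Here $\log X_i = O(\log N)$ uniformly. Let $M_g$ denote row $g$ of $M$. For agents $i$ and $j$ in groups $g$ and $h$, it follows, using \eqref{eq:AD} for the second limit, that
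\begin{equation}\label{eq:limits}
\lambda_i \osc \Big( \log \frac{\ud \prob_i}{\ud \prob_j} \Big) \to \osc(M_g - M_h), \qquad \frac{\osc(C_i^*)}{\delta_{-i}} \to \osc(M_g).
\end{equation}

We next show that $\det J < 0$ for large $N$. If the coordinates of $v$ sum to zero within each group, then $t(X, v) = 0$. On the subspace of such vectors, $J$ multiplies the coordinates of each group by the positive number $\expec_\qprob[k_i(X_i)]$.

The complementary subspace, of vectors that are constant on groups, is also invariant. Indexing $X_i$, $\theta_i(X_i)$ and $k_i(X_i)$ by groups, the matrix of $J$ on this subspace has entries
\[
\expec_\qprob \Big[ k_g\, \mathbb I_{\{g = h\}} + (X_g - k_g) \frac{\phi_h^N \theta_h}{\sum_l \phi_l^N \theta_l} \Big].
\]
As $N \to \infty$, we have $k_g \leq 1/N \to 0$ and $\theta_g(\omega) \to \Pi_{g\omega}$. The matrix therefore converges to
\[
M \diag(q_\omega/\kappa_\omega)\, \Pi^\top \diag(\phi), \qquad \kappa_\omega \dfn \sum_l \phi_l \Pi_{l\omega} > 0.
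\]
This limit has negative determinant by \eqref{eq:pattern}. Hence Proposition \ref{prop:index}(3) applies for all large $N$.

\subsubsection{Four states}

Take $\phi = q = (1 - 3\eps, \eps, \eps, \eps)$, and let $M$ be the completion of the lower right $3 \times 3$ block of
\[
M^0 \dfn \begin{pmatrix} 1 & 1 & 1 & 1 \\ 1 & 0 & 1/2 & 1/10 \\ 1 & 1/2 & 0 & 1/10 \\ 1 & 1/10 & 1/10 & 0 \end{pmatrix}.
\]
As $\eps \downarrow 0$, we have $M \to M^0$. Subtracting the first column from the others shows that $\det M^0 = 3/50$ and $\det \Pi = -1$. So \eqref{eq:pattern} holds for small $\eps$.

Every row of $M^0$, and every difference of two rows, has oscillation at most $1$. Given $c > 1$, fix $\eps$ so small that the corresponding oscillations for $M$ are less than $c$. By \eqref{eq:limits}, the bounds in statement (1) hold strictly for large $N$. They then hold on a neighbourhood of the constructed beliefs, and Proposition \ref{prop:index}(3) proves statement (1).

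\subsubsection{Three states}

Take $\phi = q = (1/3, 1/3, 1/3)$ and
\[
M \dfn \frac12 \begin{pmatrix} 4 & 1 & 1 \\ 1 & 0 & 5 \\ 1 & 5 & 0 \end{pmatrix}.
\]
Then \eqref{eq:margins} holds, $\det M = -45/4$ and $\det \Pi = 1$. This gives \eqref{eq:pattern}, and proves statement (2). \qed

\end{document}
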